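# Cube-Root Derivative-Free Sliding on the Simplex Under Euclidean Smoothness, With Applications to Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex sum $f+g$ over the probability simplex in $\mathbb R^n$, where $f$ is $M$-Lipschitz and $g$ is $L$-smooth, both in the Euclidean norm. Following Beznosikov, Gorbunov and Gasnikov, we access $f$ through a stochastic two-point value oracle with small bias, and $g$ through exact gradients. Their sliding method uses $\tilde O(\sqrt{L/\varepsilon})$ gradients. We show that $\tilde O(1+(L/\varepsilon)^{1/3})$ gradients and $\tilde O(M^2/\varepsilon^2)$ values suffice simultaneously. In high dimension both counts are optimal up to logarithms. For decentralized problems on the simplex, we reduce the number of communication rounds from $O(\sqrt\chi\,M/\varepsilon)$ to $\tilde O(\sqrt\chi\,(M/\varepsilon)^{2/3})$, using $\tilde O((M/\varepsilon)^{8/3})$ values per node. Here $\chi$ is the condition number of the network. We prove a matching lower bound on rounds, on path graphs, for all randomized methods that evaluate at most a small multiple of $n(\varepsilon/M)^{10/3}$ points in total. Only oracle calls and rounds are counted, not arithmetic.

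## 1. Introduction

We study the convex composite problem
$$\min_{x\in X}\Psi_0(x)=f(x)+g(x),\qquad X=\Big\{x\in\mathbb R^n_+:\ \sum_i x_i=1\Big\}.\tag{1}$$
The term $f$ is non-smooth, and only noisy values of it are available. The term $g$ is smooth, and its gradient can be computed. Such problems arise when affine constraints are replaced by a quadratic penalty, for instance the consensus constraints of a network.

Beznosikov et al. (2020) introduced this mixed oracle and proposed `zoSA`, a derivative-free version of the gradient sliding of Lan (2016). On the simplex they report $\tilde O(\sqrt{L/\varepsilon})$ gradients of $g$ and $\tilde O(\sqrt{L/\varepsilon}+M^2/\varepsilon^2)$ values of $f$, so that the dimension enters only through logarithms. In the decentralized setting their method needs $O(\sqrt\chi\,M/\varepsilon)$ rounds, like the methods of Scaman et al. (2018) and Lan et al. (2020).

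The lower bounds that these rates match are proved for sets whose geometry agrees with the regularity of the functions (Arjevani and Shamir, 2015; Guzmán and Nemirovski, 2015; Scaman et al., 2018). Here the two differ. The feasible set is $\ell_1$-bounded, while the value oracle is Lipschitz in $\ell_2$, and the smoothness of the quadratic penalties is measured in $\ell_2$ as well.

Guzmán (2015) asked whether such a mismatch permits faster methods. For a single exact first-order oracle this is the subject of the recent papers of Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026), which are the closest to our work. We do not claim the exponent $1/3$ for minimizing $g$ alone as new. Our question is whether the faster rate survives the addition of a stochastic term, at no extra cost in calls to that term.

The natural way to exploit the mismatch is to follow a stable center of nested level sets. But a level set of $f+g$ is cut using $f$, and estimating a single cut to accuracy $\varepsilon$ already uses the whole budget $M^2/\varepsilon^2$. A different mechanism is needed.

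### 1.1 Our contributions

- **Both optimal counts at once (Theorems 1 and 2).** Let $g$ be $L$-smooth on $\mathbb R^n$ in the Euclidean norm. We solve (1) with $\tilde O(1+(L/\varepsilon)^{1/3})$ gradients and $\tilde O(M^2/\varepsilon^2)$ values. Up to logarithms, the admissible bias is that of `zoSA`. Neither count can be improved by more than logarithms once $n$ exceeds a polynomial in $L/\varepsilon$ and $M/\varepsilon$.
- **Affine constraints (Corollary 1).** The number of matrix-vector products drops from order $\varepsilon^{-1}$ to order $\varepsilon^{-2/3}$, again with $\tilde O(M^2/\varepsilon^2)$ values.
- **Communication (Theorems 3 and 4).** For Euclidean Lipschitz local functions on the simplex, $\tilde O(\sqrt\chi\,(M/\varepsilon)^{2/3})$ rounds suffice. On path graphs this many are necessary for every randomized method that evaluates at most a small multiple of $n(\varepsilon/M)^{10/3}$ points, even with exact gradients and unlimited messages. Our decentralized method uses $\tilde O((M/\varepsilon)^{8/3})$ values per node, and we do not show that this number is optimal.

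Euclidean smoothness is essential. With the entropic setup, `zoSA` needs only the $\ell_1$-smoothness constant, which can be smaller than $L$. For that larger class the square root is known to be nearly optimal among deterministic methods (Guzmán and Nemirovski, 2015).

The composite method uses no level sets. Noisy information on $f$ enters its model only linearly, so the noise averages out. The only non-linear terms added to the model are hinges built from two exact gradients of $g$.

Several tools are borrowed. The model is minimized under a Gaussian perturbation, as in Kalai and Vempala (2005) and Abernethy et al. (2014). Our stability lemma is related to the stability of the Steiner point (Bubeck et al., 2020) and to the Gaussian mechanism of differential privacy. The step size is found by bisection, as in Monteiro and Svaiter (2013), and fresh samples are drawn after the search, as in Asi et al. (2021).

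## 2. Notation and Definitions

Throughout, $n\ge3$, $u_+=\max\{u,0\}$, and $X^+=\{x:\|x\|_2\le3\}$. The letters $c_0$ and $C$ denote small and large absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithms of the problem parameters. A random point $\hat x\in X$ is an *$\varepsilon$-solution* if its expected suboptimality is at most $\varepsilon$. All budgets on calls and rounds hold for every sequence of oracle answers.

**Definition 1 (mixed oracle).** The function $f(x)=\mathbb E f(x,\xi)$ is convex on $X^+$. Each $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz in $\ell_2$, and $\mathbb E M(\xi)^2\le M^2$. A *value call* takes two points of $X^+$, draws a fresh $\xi$, and returns $\tilde f(x)=f(x,\xi)+\Delta(x)$ at both points, where $|\Delta(x)|\le\Delta$.

The function $g$ is convex on $\mathbb R^n$, and its gradient is $L$-Lipschitz in $\ell_2$. A *gradient call* returns $\nabla g(x)$ at a point of $X^+$.

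Let $G$ be a bound on $\|\nabla g\|_2$ over $X$. One gradient call provides such a bound, and it will appear only under logarithms. We put $H=M+L+G$.

Let $\mathcal C$ be the set of continuous functions on $X$ that are 1-strongly convex in $\ell_1$. It contains the entropy $\psi_0(x)=\ln n+\sum_i x_i\ln x_i$, whose values lie in $[0,\ln n]$. Let $Z\sim\mathcal N(0,I_n)$. The symbol $\mathbb E_Z$ averages over $Z$ only, and $\mathbb E$ averages over the randomness of the method.

**Definition 2 (soft minimum and center).** For $\psi\in\mathcal C$, let $\mathbf x_\psi(z)$ be the minimizer of $\psi(x)-\langle z,x\rangle$ over $X$, and put
$$S(\psi)=\mathbb E_Z\min_{x\in X}\{\psi(x)-\langle Z,x\rangle\},\qquad c(\psi)=\mathbb E_Z\,\mathbf x_\psi(Z).$$

**Definition 3 (cloud).** A *cloud* is a measurable function $\mathbf x=\mathbf x(Z)$ with values in $X$. Its mean and its excess are
$$\mu(\mathbf x)=\mathbb E_Z\mathbf x,\qquad Q_\psi(\mathbf x)=\mathbb E_Z[\psi(\mathbf x)-\langle Z,\mathbf x\rangle]-S(\psi)\ge0 .$$

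Computing the center of a known function needs no oracle calls. We assume that such Gaussian integrals are evaluated exactly.

## 3. Main Result

### 3.1 Upper Bound

For $0<r\le1$, let $F(x)$ be the average of $f$ over the Euclidean ball of radius $r$ around $x$. With $e$ uniform on the unit sphere, we use the same estimator as `zoSA`:
$$\tilde f'_r(x)=\frac n{2r}\big(\tilde f(x+re)-\tilde f(x-re)\big)e .$$

**Lemma 1** (Shamir, 2017; Beznosikov et al., 2020, Lemmas 1 and 2). *On $X$, the function $F$ is convex and continuously differentiable, $\|\nabla F\|_2\le M$, and $f\le F\le f+rM$. Moreover,*
$$\|\mathbb E\tilde f'_r(x)-\nabla F(x)\|_\infty\le b:=\frac{\sqrt n\,\Delta}{r},\qquad \mathbb E\|\tilde f'_r(x)\|_\infty^2\le\sigma^2:=C(M^2+b^2)\ln n .$$

The form of $b$ follows from $\mathbb E|e_j|\le n^{-1/2}$. Let $x^*$ minimize $\Psi=F+g$ over $X$. The role of the Bregman distance to $x^*$ will be played by
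$$D(\psi)=\psi(x^*)-S(\psi).$$

> **Algorithm 1. Sliding with hinges**
>
> **Input:** integers $N\ge2$ and $J\ge1$, and numbers $\Lambda,T>0$. Put $\kappa=1/(256\sqrt{2\ln N})$.
>
> Start from $\Gamma=0$, any $\bar x\in X$, and $\psi=\psi_0$. Repeat steps 1–4 $N$ times and output $\bar x$.
>
> 1. Let $c=c(\psi)$, and let $\bar a>0$ solve $\bar a^2=\Lambda(\Gamma+\bar a)$. For $a\ge0$ put $\gamma_a=a/(\Gamma+a)$, with $\gamma_a=1$ if $\Gamma=0$. For $s\in X$ define
> $$y_a=\bar x+\gamma_a(c-\bar x),\quad z_{a,s}=\bar x+\gamma_a(s-\bar x),\quad d(a,s)=a\big(\nabla g(z_{a,s})-\nabla g(y_a)\big).$$
> A *trial at $a$* is the pair $(a,s)$, where $s$ is returned by $\mathtt{PS}(\psi+a\langle\nabla g(y_a),\cdot\rangle,a)$. A pair is *good* if $\|d(a,s)\|_2\le\kappa$.
> 2. Make a trial at $\bar a$. If it is good, accept it. This is a *full step*.
> 3. Otherwise call it the upper pair, and call $(0,c)$ the lower pair. Perform $2J$ bisections. In the first $J$, the new pair is a trial at the midpoint of the two values of $a$. In the last $J$, it is the average of the two pairs. The new pair replaces the lower pair if it is good, and the upper pair otherwise. Accept the final lower pair. This is a *short step*.
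> 4. For the accepted pair $(a,s)$, put
> $$\hat\psi(x)=\psi(x)+a\langle\nabla g(y_a),x\rangle+\langle d(a,s),x-s\rangle_+ .$$
> Obtain $w$ from a fresh run of $\mathtt{PS}(\hat\psi,a)$. Update $\psi\leftarrow\hat\psi+a\langle w,\cdot\rangle$, $\ \bar x\leftarrow z_{a,s}$, $\ \Gamma\leftarrow\Gamma+a$.
>
> **Procedure $\mathtt{PS}(\psi,a)$.** Put $T'=\lceil T\rceil$ and $w_0=0$. For $t=1,\dots,T'$:
>
> - set $u_t=c(\psi+a\langle w_{t-1},\cdot\rangle)$;
> - with probability $T/T'$ set $v_t=(T'/T)\tilde f'_r(u_t)$, and otherwise set $v_t=0$;
> - set $w_t=w_{t-1}+\frac2{t+1}(v_t-w_{t-1})$.
>
> With $\lambda_t=\frac{2t}{T'(T'+1)}$, return $s=\sum_t\lambda_tu_t$ and $w=w_{T'}=\sum_t\lambda_tv_t$.

The point $s$ is the mean of the cloud $\mathbf s=\sum_t\lambda_t\mathbf u_t$, where $\mathbf u_t=\mathbf x_{\psi+a\langle w_{t-1},\cdot\rangle}$. This cloud is used only in the analysis.

The analysis starts from the fact that all clouds of small excess give nearly the same average to a hinge of small slope.

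**Lemma 2.** *Let $\psi\in\mathcal C$, $s\in X$, $\|d\|_2\le\kappa$ and $h(x)=\langle d,x-s\rangle_+$. For all clouds $\mathbf x$ and $\mathbf x'$,*
$$\tfrac78\,\mathbb E_Zh(\mathbf x)\le\mathbb E_Zh(\mathbf x')+\tfrac18\big(Q_\psi(\mathbf x)+Q_\psi(\mathbf x')\big)+\tfrac1N .$$

Linearizing $g$ in one iteration causes an error of at most $\langle d,s-c\rangle$. The next lemma is the central step. It shows that, once the hinge is added, the model gains twice this amount, even if the proximal subproblem was solved inexactly.

**Lemma 3.** *Let $\psi\in\mathcal C$, and let $\phi$ be convex and continuously differentiable on $X$. Put $P(\mathbf x)=Q_\psi(\mathbf x)+\phi(\mu(\mathbf x))$. Suppose that $P(\mathbf s)\le\inf P+\delta$. Let $s=\mu(\mathbf s)$, $\|d\|_2\le\kappa$ and $h(x)=\langle d,x-s\rangle_+$. Then every cloud $\mathbf x$ satisfies*
$$P(\mathbf x)+\mathbb E_Zh(\mathbf x)\ge\phi(s)+2\langle d,s-c(\psi)\rangle-2\delta-\tfrac6N .$$

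The procedure `PS` has a primal guarantee, used in the trials, and a dual guarantee, used in step 4.

**Lemma 4.** *Let $\psi\in\mathcal C$, $P(\mathbf x)=Q_\psi(\mathbf x)+aF(\mu(\mathbf x))$ and $\eta(a)=8a^2\sigma^2/T+2ab$. The procedure $\mathtt{PS}(\psi,a)$ makes $T$ value calls in expectation, and*
$$\mathbb E P(\mathbf s)\le\inf P+\eta(a),\tag{2}$$
$$\mathbb E D(\psi+a\langle w,\cdot\rangle)\le D(\psi)+aF(x^*)-\inf P+\eta(a).\tag{3}$$

We now fix the parameters. Put $B=3\ln n+10$, and let $N\ge2$ be the least integer with $N^3/\ln N\ge2^{29}LB^2/\varepsilon$. Set
$$r=\frac\varepsilon{2M},\qquad\Lambda=\frac{128B}{\varepsilon N^2},\qquad J=\Big\lceil\log_2\frac{10H\Lambda N^2}\kappa\Big\rceil,\qquad T=8(2J+3)\Lambda^2N^3\sigma^2.\tag{4}$$

A run is abandoned if it is about to exceed $4N(J+2)T$ value calls. It is *successful* if it is not abandoned and makes at least $N/2$ full steps. We make up to $\lceil\log_2(8H/\varepsilon)\rceil$ independent runs and return the output of the first successful one. If there is none, we return any point of $X$.

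**Theorem 1.** *In the setting of Definition 1, let $0<\varepsilon\le M$, $\ell=\ln(nH/\varepsilon)$ and $\Delta\le c_0\varepsilon^2/(\ell^2\sqrt n\,M)$. The method above returns an $\varepsilon$-solution of (1) after*
$$O\Big(\ell^3\Big(1+\Big(\frac L\varepsilon\Big)^{1/3}\Big)\Big)\ \text{gradient calls}\qquad\text{and}\qquad O\Big(\frac{\ell^6M^2}{\varepsilon^2}\Big)\ \text{value calls}.$$

### 3.2 Lower Bounds

Each count in Theorem 1 is necessary even when the other oracle is free.

**Theorem 2.** *Consider a randomized method that returns an $\varepsilon$-solution for every instance of Definition 1 with $\Delta=0$.*

*(a) Let $K=\lfloor(L/(65\varepsilon))^{1/3}\rfloor\ge2$ and $n\ge1200K^6$. The method needs at least $K$ gradient calls, even if $f=0$.*

*(b) Let $\varepsilon\le c_0M$ and $n\ge M/\varepsilon$. The method needs $\tilde\Omega(M^2/\varepsilon^2)$ value calls, even if $g=0$ and the values are exact.*

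Part (b) is a direct consequence of Dorn et al. (2026), who build on Zhang et al. (2026). We prove part (a) by the construction that also gives Theorem 4.

## 4. From Composite Optimization to Affine Constraints and Networks

### 4.1 Affine Constraints

Let $f^*=\min\{f(x):x\in X,\ Ax=0\}$. Suppose that this problem has a Lagrange multiplier of Euclidean norm at most $R_y$, where $R_y>0$. Then
$$f(x)\ge f^*-R_y\|Ax\|_2\qquad\text{for all }x\in X.\tag{5}$$
As in Beznosikov et al. (2020), take $g(x)=R_y^2\|Ax\|_2^2/\varepsilon$. One may use $L=G=2R_y^2\lambda_{\max}(A^\top A)/\varepsilon$.

**Corollary 1.** *Under (5) and the assumptions of Theorem 1, one can find $\hat x\in X$ with $\mathbb Ef(\hat x)-f^*\le\varepsilon$ and $(\mathbb E\|A\hat x\|_2^2)^{1/2}\le2\varepsilon/R_y$. This takes $\tilde O(M^2/\varepsilon^2)$ value calls and*
$$\tilde O\Big(1+\Big(\frac{\lambda_{\max}(A^\top A)R_y^2}{\varepsilon^2}\Big)^{1/3}\Big)$$
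*multiplications by $A^\top A$.*

The corresponding bound for `zoSA` has the exponent $1/2$ in place of $1/3$.

### 4.2 Decentralized Optimization

Consider
$$\min_{x\in X}f(x)=\frac1m\sum_{i=1}^mf_i(x)\tag{6}$$
on a known connected graph with $m\ge2$ nodes. Node $i$ has a value oracle for $f_i$ as in Definition 1. In one round every node sends a message to each neighbor, and between rounds it may call its own oracle.

Let $\chi$ be the ratio of the largest to the smallest positive eigenvalue of the Laplacian. The diameter of the graph satisfies $\operatorname{diam}=O(\sqrt\chi\ln m)$ (Chung et al., 1994).

A bound on matrix-vector products does not give a bound on rounds here, because the hinges of Algorithm 1 would couple the nodes inside `PS`. We use instead an accelerated level method (Lan, 2015), with Steiner points as centers and with cuts that come from local proximal problems. It is described in Appendix D.

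**Theorem 3.** *Let $0<\varepsilon\le M$, $\ell=\ln(nmM/\varepsilon)$ and $\Delta\le c_0\varepsilon^2/(\sqrt n\,M)$. On every connected graph, the nodes can find a common $\varepsilon$-solution of (6) in*
$$O\big(\ell^2\operatorname{diam}\cdot(M/\varepsilon)^{2/3}\big)=\tilde O\big(\sqrt\chi\,(M/\varepsilon)^{2/3}\big)$$
*rounds. Each message consists of $n+1$ numbers, and each node makes $O(\ell^5(M/\varepsilon)^{8/3})$ value calls.*

The lower bound needs no linear-span assumption. This matters because derivative-free methods query along random directions.

**Theorem 4.** *Suppose that the graph has two sets of at least $m/4$ nodes each, at distance $\rho\ge1$ from one another. Let $K=\lfloor(M/(17\varepsilon))^{2/3}\rfloor\ge2$. Consider a randomized method that evaluates local functions at no more than $N_0$ points of $X^+$ in total, where*
$$1200(N_0+1)K^5\le n .$$
*It may receive exact values and gradients, use shared randomness, and send messages of any size. If it finds an $\varepsilon$-solution of (6) for all convex, differentiable, $M$-Lipschitz $f_i$, then it uses at least $(K-1)\rho$ rounds.*

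On a path one can take $\rho\ge(m-1)/2$, and $\chi=\Theta(m^2)$. Hence $\Omega(\sqrt\chi\,(M/\varepsilon)^{2/3})$ rounds are necessary. The method of Theorem 3 satisfies the restriction on $N_0$ whenever $n\ge Cm\ell^5(M/\varepsilon)^6$. In that range, the two theorems determine the number of rounds for this class of methods up to a factor $O(\ell^2)$ on every graph with $\rho=\Omega(\operatorname{diam})$. Paths, cycles, stars and complete graphs are examples.

## 5. Discussion

On the simplex with Euclidean regularity, the two oracles of `zoSA` can be separated completely up to logarithms. Each term of (1) costs what it would cost alone. The number of values reported by Beznosikov et al. is essentially optimal in its leading term, while the gradient exponent falls from $1/2$ to $1/3$. For methods with sufficiently few queries, the communication exponent falls from $1$ to $2/3$, and no further.

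Our results leave two questions open. We do not know whether the optimal number of rounds can be combined with $\tilde O(M^2/\varepsilon^2)$ values per node. We have also not optimized constants or analyzed the cost of approximating the centers, so a practical method with these rates remains to be found.

## References

- Abernethy, J., Lee, C., Sinha, A., Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.
- Arjevani, Y., Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A. (2021). Stochastic bias-reduced gradient methods. *NeurIPS*.
- Beznosikov, A., Gorbunov, E., Gasnikov, A. (2020). Derivative-free method for composite optimization with applications to decentralized distributed optimization. arXiv:1911.10645.
- Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M. (2020). Chasing nested convex bodies nearly optimally. *SODA*.
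- Chung, F., Faber, V., Manteuffel, T. (1994). An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.* 7.
- Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., Gasnikov, A. (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- Guzmán, C. (2015). Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*.
- Guzmán, C., Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.
- Juditsky, A., Nemirovski, A. (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
- Kalai, A., Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71.
- Lan, G. (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149.
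- Lan, G. (2016). Gradient sliding for composite optimization. *Math. Program.* 159.
- Lan, G., Lee, S., Zhou, Y. (2020). Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.* 180.
- Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
- Martínez-Rubio, D., Guzmán, C. (2026). Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701.
- Monteiro, R., Svaiter, B. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L. (2018). Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*.
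- Shamir, O. (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR* 18.
- Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Zhang, H., Zhang, C., Qi, Z., Lin, Z. (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

# Appendix

## A. Basic Facts

**The simplex.** Its diameter is $2$ in $\ell_1$ and $\sqrt2$ in $\ell_2$. Also $\mathbb E_Z\max_{x\in X}\langle Z,x\rangle\le\sqrt{2\ln n}$.

**The soft minimum.** Since $Z$ is centered, $S(\psi)\le\min_X\psi$. Hence
$$D(\psi)\ge0,\qquad D(\psi_0)\le\ln n+\sqrt{2\ln n}\le3\ln n.\tag{7}$$
Adding a constant to $\psi$ does not change $D$, $Q_\psi$ or $c(\psi)$. The excess $Q_\psi$ is convex and vanishes at $\mathbf x_\psi$. Strong convexity and Jensen's inequality give
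$$Q_\psi(\mathbf x)\ge\tfrac12\|\mu(\mathbf x)-c(\psi)\|_1^2.\tag{8}$$
For every affine function $\nu$,
$$Q_\psi(\mathbf x)+\nu(\mu(\mathbf x))=S(\psi+\nu)-S(\psi)+Q_{\psi+\nu}(\mathbf x).\tag{9}$$
The map $z\mapsto\mathbf x_\psi(z)$ is 1-Lipschitz from $\ell_\infty$ to $\ell_1$.

**Martingales** (Juditsky and Nemirovski, 2008). Martingale differences $\zeta_t\in\mathbb R^n$ satisfy
$$\mathbb E\Big\|\sum_t\zeta_t\Big\|_\infty^2\le C\ln n\sum_t\mathbb E\|\zeta_t\|_\infty^2.\tag{10}$$

**Median of means.** The mean of a variable with variance at most $\sigma^2$ can be estimated within $\delta$, with probability $1-p$, from $O((1+\sigma^2/\delta^2)\ln(2/p))$ independent samples.

## B. Auxiliary Results

Both lower bounds use a chain with dead zones, in the spirit of Woodworth and Srebro (2016). A random rotation would not preserve the simplex, so we hide the chain in random coordinates.

Let $2\le K<n$ and $\theta=1/(4K^2)$. Put $\varrho(u)=\int_0^u\min\{1,v_+/\theta\}\,dv$. This function is convex, nonnegative, 1-Lipschitz and $(1/\theta)$-smooth. It vanishes for $u\le0$ and satisfies $\varrho(u)\ge u-\theta/2$.

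For uniformly random distinct indices $j_1,\dots,j_K$, define
$$\omega_1(x)=\varrho(1/K-x_{j_1}-\theta),\qquad\omega_t(x)=\varrho(x_{j_{t-1}}-x_{j_t}-\theta)\quad(2\le t\le K).$$
Call a point $x$ *$k$-blind* if $|x_{j_t}|\le\theta/2$ for all $t>k$.

**Lemma 5.**

*(i) All $\omega_t$ vanish at some common point of $X$. At a $(K-1)$-blind point, $\sum_t\omega_t\ge1/(2K)$.*

*(ii) At a $k$-blind point, $\omega_t$ and $\nabla\omega_t$ vanish for all $t\ge k+2$.*

*(iii) Given $j_1,\dots,j_k$, a fixed point of $X^+$ fails to be $k$-blind with probability at most $576K^5/(n-K)$.*

**Proof.** For (i), all terms vanish at the point with $x_{j_t}=1/K$ for every $t$. At a $(K-1)$-blind point, telescoping gives
$$\sum_t\omega_t\ge\frac1K-\frac\theta2-\frac32K\theta\ge\frac1{2K}.$$
In (ii) the argument of $\varrho$ is nonpositive.

For (iii), a point of $X^+$ has at most $36/\theta^2=576K^4$ coordinates larger than $\theta/2$ in absolute value. Each of the at most $K$ remaining indices is uniform on at least $n-K$ values. ∎

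## C. Missing Proofs from Section 3

### C.1 Proof of Lemma 2

Put $w=8d$. Fix $z$, and let $q(x)\ge0$ be the difference between $\psi(x)-\langle z,x\rangle$ and its minimum over $X$. The points $\mathbf x_\psi(z\pm w)$ minimize $q\mp\langle w,\cdot\rangle$. Hence, for all $x,x'\in X$,
$$\langle d,x\rangle\le\langle d,\mathbf x_\psi(z+w)\rangle+\tfrac18q(x),\qquad\langle d,\mathbf x_\psi(z-w)\rangle\le\langle d,x'\rangle+\tfrac18q(x').$$
Let $\varphi=h\circ\mathbf x_\psi$, so that $0\le\varphi\le1$. Subtract $\langle d,s\rangle$, take positive parts and integrate. This gives
$$\mathbb E_Zh(\mathbf x)\le\mathbb E_Z\varphi(Z+w)+\tfrac18Q_\psi(\mathbf x),\qquad\mathbb E_Z\varphi(Z-w)\le\mathbb E_Zh(\mathbf x')+\tfrac18Q_\psi(\mathbf x').\tag{11}$$

A Gaussian change of measure gives
$$\mathbb E_Z\varphi(Z-w)=\mathbb E_Z\big[\varphi(Z+w)\exp(-2\langle w,Z\rangle-2\|w\|_2^2)\big].$$
Let $t=\sqrt{2\ln N}\ge1$, so that $\|w\|_2\le1/(32t)$. Outside an event of probability at most $1/N$ we have $\langle w,Z\rangle\le t\|w\|_2$. The exponential is then at least $1-\frac1{16}-\frac1{512}\ge\frac78$. Therefore
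$$\mathbb E_Z\varphi(Z-w)\ge\tfrac78\,\mathbb E_Z\varphi(Z+w)-\tfrac1N .$$
Combining this with (11) proves the lemma. ∎

### C.2 Proof of Lemma 3

Put $p=\mathbb E_Zh(\mathbf s)$, $q=Q_\psi(\mathbf s)$ and $h^-(x)=\langle-d,x-s\rangle_+$. Since $\mathbf s$ has mean $s$, we also have $\mathbb E_Zh^-(\mathbf s)=p$. Apply Lemma 2 to the clouds $\mathbf s$ and $\mathbf x_\psi$, once with $h^-$ and once with $h$:
$$\tfrac78\,\mathbb E_Zh^-(\mathbf x_\psi)\le p+\tfrac q8+\tfrac1N,\qquad\mathbb E_Zh(\mathbf x_\psi)\ge\tfrac78p-\tfrac q8-\tfrac1N .$$
We have $\langle d,s-c(\psi)\rangle=\mathbb E_Zh^-(\mathbf x_\psi)-\mathbb E_Zh(\mathbf x_\psi)$. It follows that
$$\langle d,s-c(\psi)\rangle\le\tfrac27(p+q)+\tfrac{16}{7N}.\tag{12}$$

Next we linearize $\phi$. The map $u\mapsto c(\psi+\langle\nabla\phi(u),\cdot\rangle)$ is continuous from $X$ to $X$, so it has a fixed point $u$ by Brouwer's theorem. Let $\psi'=\psi+\langle\nabla\phi(u),\cdot\rangle$. By (9) and the convexity of $\phi$,
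$$Q_{\psi'}(\mathbf x)=Q_\psi(\mathbf x)-Q_\psi(\mathbf x_{\psi'})+\langle\nabla\phi(u),\mu(\mathbf x)-u\rangle\le P(\mathbf x)-P(\mathbf x_{\psi'}).$$
Thus $P(\mathbf x_{\psi'})=\inf P$ and $Q_{\psi'}\le P-\inf P$. In particular, $Q_{\psi'}(\mathbf s)\le\delta$.

Lemma 2 for $\psi'$ now gives
$$\tfrac78p\le\mathbb E_Zh(\mathbf x)+\delta+P(\mathbf x)-\inf P+\tfrac1N .$$
Since $\inf P\ge\phi(s)+q-\delta$, we obtain
$$P(\mathbf x)+\mathbb E_Zh(\mathbf x)\ge\phi(s)+\tfrac78(p+q)-2\delta-\tfrac1N .$$
The claim follows from (12), because $\frac78\ge\frac47$ and $1+\frac{32}7\le6$. ∎

### C.3 Proof of Lemma 4

Given the past, $v_t$ has the same mean as $\tilde f'_r(u_t)$, and $\mathbb E\|v_t\|_\infty^2\le\sigma^2T'/T$. Put $\theta_t=2/(t+1)$, $\nu_0=0$ and
$$\nu_t(x)=(1-\theta_t)\nu_{t-1}(x)+\theta_t\big(F(u_t)+\langle v_t,x-u_t\rangle\big).$$
The affine function $\nu_t$ has gradient $w_t$.

Let $m_t=S(\psi+a\nu_t)-S(\psi)$. By (9), $m_t$ is the minimum of $Q_\psi(\mathbf x)+a\nu_t(\mu(\mathbf x))$, and $m_{t-1}$ is attained at $\mathbf u_t$. Hence $aF(u_t)-a\nu_{t-1}(u_t)=P(\mathbf u_t)-m_{t-1}$. For a cloud $\mathbf x$ with mean $x$, (8) and (9) give
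$$Q_\psi(\mathbf x)+a\nu_t(x)\ge m_{t-1}+\tfrac12\|x-u_t\|_1^2+\theta_t\big(P(\mathbf u_t)-m_{t-1}\big)+a\theta_t\langle v_t-w_{t-1},x-u_t\rangle .$$
Minimizing over $\mathbf x$, we get
$$m_t\ge(1-\theta_t)m_{t-1}+\theta_tP(\mathbf u_t)-\tfrac12a^2\theta_t^2\|v_t-w_{t-1}\|_\infty^2 .$$
Multiply by $t(t+1)$, sum over $t$, and use the convexity of $P$. With $\nu=\nu_{T'}$,
$$P(\mathbf s)\le S(\psi+a\nu)-S(\psi)+\zeta,\qquad\zeta=\frac{2a^2}{T'(T'+1)}\sum_t\|v_t-w_{t-1}\|_\infty^2.\tag{13}$$

Each $w_{t-1}$ is zero or a fixed convex combination of earlier $v_i$, so $\mathbb E\zeta\le8a^2\sigma^2/T$. By Lemma 1 and convexity, $\mathbb E\nu(x)\le F(x)+2b$ for every fixed $x\in X$.

For any fixed cloud $\mathbf x$, (9) and (13) give $P(\mathbf s)\le Q_\psi(\mathbf x)+a\nu(\mu(\mathbf x))+\zeta$. Taking expectations proves (2). Also, by (13),
$$D(\psi+a\langle w,\cdot\rangle)=D(\psi+a\nu)\le D(\psi)+a\nu(x^*)-\inf P+\zeta .$$
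Taking expectations proves (3). ∎

### C.4 Proof of Theorem 1

We first analyze one run without the cap on value calls.

**The weights.** Since $\bar a=\sqrt{\Lambda(\Gamma+\bar a)}$,
$$\tfrac12\sqrt\Lambda\le\sqrt{\Gamma+\bar a}-\sqrt\Gamma\le\sqrt\Lambda .$$
Hence $\bar a\le\Lambda N$ in every iteration. If at least $N/2$ steps are full, the final weight satisfies
$$\Gamma\ge\Lambda N^2/16=8B/\varepsilon.\tag{14}$$

Put $\eta=\eta(\Lambda N)$. We have $J,B=O(\ell)$, so the assumption on $\Delta$ ensures $b\le\varepsilon/(256(2J+3)B)$. Together with (4), this gives
$$N(2J+3)\eta\le2.\tag{15}$$

**The search.** Fix an iteration, and put
$$\phi_a(x)=aF(x)+a\langle\nabla g(y_a),x\rangle,\qquad P_a(\mathbf x)=Q_\psi(\mathbf x)+\phi_a(\mu(\mathbf x)).$$
Attach a cloud to each pair. A trial gets the cloud from `PS`, the pair $(0,c)$ gets $\mathbf x_\psi$, and an average of pairs gets the average of their clouds. Call $P_a(\mathbf s)-\inf P_a$ the *error* of the pair. The pair $(0,c)$ has error zero. By (2) and (9), each trial has conditional expected error at most $\eta$.

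We have $a\,|\partial\gamma_a/\partial a|\le1/4$. Consequently, in the Euclidean norm:

- $\nabla\phi_a(x)$ is $H$-Lipschitz in $a$;
- $d(a,s)$ is $3L$-Lipschitz in $a$ and $aL$-Lipschitz in $s$.

Consider a short step. After the first $J$ bisections, the interval for $a$ has length $\bar a2^{-J}$. For $a,a'$ in this interval, the oscillation of $\phi_a-\phi_{a'}$ on $X$ is at most $2H\bar a2^{-J}\le1/N$. The accepted cloud is a convex combination of the two clouds held at that moment, and $P_a$ is convex. Its error $\delta$ is therefore at most $1/N$ plus the sum of the errors of all trials. This bound also holds for a full step. In both cases,
$$\mathbb E\delta\le1/N+(J+1)\eta.\tag{16}$$

After all $2J$ bisections, the two vectors $d$ differ by at most
$$3L\bar a4^{-J}+\sqrt2L\bar a2^{-J}\le5L\Lambda N2^{-J}\le\kappa/2 .$$
The upper pair is not good. So the pair accepted in a short step satisfies $\kappa/2\le\|d\|_2\le\kappa$.

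**One iteration.** Let $(a,s)$ be the accepted pair. Write $y=y_a$, $z=z_{a,s}$, $d=d(a,s)$ and $\Gamma^+=\Gamma+a$. Put $h(x)=\langle d,x-s\rangle_+$ and $E=\langle d,s-c\rangle$. Co-coercivity of $\nabla g$ and $a^2\le\Lambda\Gamma^+$ give
$$E=\Gamma^+\langle\nabla g(z)-\nabla g(y),z-y\rangle\ge\frac{\Gamma^+\|d\|_2^2}{La^2}\ge\frac{\|d\|_2^2}{L\Lambda}.$$
Thus $E\ge0$ always. In a short step, the choice of $N$ gives
$$E\ge\frac{\kappa^2}{4L\Lambda}\ge\frac{8B}N.\tag{17}$$

Step 4 uses fresh samples. We may therefore apply (3) to $\hat\psi$ conditionally on the search, and then apply Lemma 3. Denoting this conditional expectation by $\mathbb E'$ and the new model by $\psi^+$, we get
$$\begin{aligned}\mathbb E'D(\psi^+)&\le D(\psi)+\phi_a(x^*)+h(x^*)-\inf_{\mathbf x}\{P_a(\mathbf x)+\mathbb E_Zh(\mathbf x)\}+\eta\\&\le D(\psi)+\phi_a(x^*)-\phi_a(s)+h(x^*)-2E+2\delta+\tfrac6N+\eta.\end{aligned}\tag{18}$$
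By the definition of $d$,
$$\phi_a(x^*)-\phi_a(s)+h(x^*)=a\big(F(x^*)-F(s)\big)+a\max\{\langle\nabla g(y),x^*-s\rangle,\langle\nabla g(z),x^*-s\rangle\}.\tag{19}$$

Consider the convex function $\tilde g(x)=\Gamma^+g(\bar x+\gamma_a(x-\bar x))-\Gamma g(\bar x)$. It satisfies $\tilde g\le ag$, $\nabla\tilde g(c)=a\nabla g(y)$ and $\nabla\tilde g(s)=a\nabla g(z)$. By convexity,
$$a\langle\nabla g(z),x^*-s\rangle\le\tilde g(x^*)-\tilde g(s),$$
$$a\langle\nabla g(y),x^*-s\rangle=\langle\nabla\tilde g(c),x^*-c\rangle+\langle\nabla\tilde g(s),c-s\rangle+E\le\tilde g(x^*)-\tilde g(s)+E .$$
Also $aF(s)\ge\Gamma^+F(z)-\Gamma F(\bar x)$. Hence (19) is at most
$$a\Psi(x^*)-\Gamma^+\Psi(z)+\Gamma\Psi(\bar x)+E .$$
Define the potential $\Phi=\Gamma(\Psi(\bar x)-\Psi(x^*))+D(\psi)$. Then (18) becomes
$$\mathbb E'\Phi^+\le\Phi-E+2\delta+\tfrac6N+\eta.\tag{20}$$

**One run.** Let $N_s$ be the number of short steps. Sum (20) and use (7) and (15)–(17). At the end of the run,
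$$\mathbb E\Big[\Gamma\big(\Psi(\bar x)-\Psi(x^*)\big)+\frac{8B}NN_s\Big]\le3\ln n+8+N(2J+3)\eta\le B.\tag{21}$$
By Markov's inequality, $N_s>N/2$ has probability at most $1/4$.

The run calls `PS` at most $N(J+2)$ times, so it exceeds the cap on value calls with probability at most $1/4$. It is therefore successful with probability at least $1/2$. By (14) and (21), its expected gap in $\Psi$, conditioned on success, is at most $\varepsilon/4$.

**Conclusion.** All runs fail with probability at most $\varepsilon/(8H)$, and the gap never exceeds $2H$. So the returned point has expected gap at most $\varepsilon/2$ in $\Psi$. By Lemma 1, its expected gap in $\Psi_0$ is at most $\varepsilon$.

There are $O(\ell)$ runs. Each makes $O(JN)$ gradient calls, where $N=O(1+\ell(L/\varepsilon)^{1/3})$. Each makes $O(NJT)=O(J^2B^2\sigma^2/\varepsilon^2)$ value calls, where $\sigma^2=O(M^2\ln n)$. This gives the stated bounds. ∎

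### C.5 Proof of Theorem 2

**(a)** Take $g=\frac{L\theta}4\sum_t\omega_t$. The map from a vector to its successive differences has norm at most 2, so $g$ is $L$-smooth. By Lemma 5(i), its minimum over $X$ is zero.

Fix the random seed of a method that makes at most $K-1$ gradient calls. In an *ideal run*, call number $k+1$ is answered using only $\omega_1,\dots,\omega_{k+1}$. Its query is then determined by $j_1,\dots,j_k$, and the output is determined by $j_1,\dots,j_{K-1}$.

By Lemma 5(iii), the following event has probability at least $1-576K^6/(n-K)\ge1/2$: query $k+1$ is $k$-blind for every $k$, and the output is $(K-1)$-blind. On this event the ideal and true runs coincide by Lemma 5(ii), and the gap is at least $L/(32K^3)$.

Averaging over the seed, some fixed choice of indices has expected gap at least $L/(64K^3)>\varepsilon$.

**(b)** Corollary 6.2 of Dorn et al. (2026), with $p=1$, states the following. There are absolute constants $k_0$ and $c_1$ such that, if $k\ge k_0$ and $M'/k\le\varepsilon'\le c_1M'/\sqrt k$, then randomized methods need $\tilde\Omega((M'/\varepsilon')^2)$ exact values to find, with probability $2/3$, an $\varepsilon'$-minimizer over the unit $\ell_1$-ball of a convex Euclidean $M'$-Lipschitz function on $\mathbb R^k$.

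Take $M'=M/\sqrt2$, $\varepsilon'=3\varepsilon$ and $k=\lceil M'/\varepsilon'\rceil$. For small $c_0$ these parameters are admissible, and $2k\le n$. The map $x\mapsto(x_i-x_{k+i})_{i\le k}$ is $\sqrt2$-Lipschitz and sends $X$ onto the unit $\ell_1$-ball. Composing with this map and applying Markov's inequality transfers the bound to the simplex. ∎

## D. Missing Proofs from Section 4

### D.1 Proof of Corollary 1

The minimum of $f+g$ over $X$ is at most $f^*$. Put $t=R_y(\mathbb E\|A\hat x\|_2^2)^{1/2}$. Theorem 1 gives $\mathbb Ef(\hat x)+t^2/\varepsilon\le f^*+\varepsilon$, which implies the first inequality. With (5) it gives $t^2/\varepsilon-t\le\varepsilon$, so $t\le2\varepsilon$. Each gradient call is one multiplication by $A^\top A$. ∎

### D.2 One Technical Lemma

Fix $x_0\in X$. Subtracting a constant, we normalize every smoothed function so that $F(x_0)=0$.

**Lemma 6.** *Let $0<\delta\le M$, $r=\delta/M$, $0<p\le1/2$ and $\Delta\le c_0\delta^2/(\sqrt n\,M)$. Let $q$ be a known continuous convex function on $X$. With $O(M^2\delta^{-2}\ln^3(n/p))$ value calls one can find $s\in X$ and an affine function $\nu$ such that, with probability at least $1-p$,*
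$$\nu\le F\ \text{ on }X,\qquad F(s)+q(s)\le\min_X(\nu+q)+\delta.\tag{22}$$

**Proof.** Run $\mathtt{PS}(\psi_0+aq,a)$ with $a=96\ln n/\delta$ and $T=\lceil C\sigma^2\ln n/\delta^2\rceil$. Let $\tilde\nu$ be the affine function in (13). By (13), Jensen's inequality and Appendix A,
$$F(s)+q(s)\le\min_X(\tilde\nu+q)+(3\ln n+\zeta)/a .$$
Define
$$\nu^\circ(x)=\sum_t\lambda_t\big(F(u_t)+\langle\nabla F(u_t),x-u_t\rangle\big),$$
so that $\nu^\circ\le F$. Applying (10) to the values of $\tilde\nu-\nu^\circ$ at the $n$ vertices, after removing the bias, gives
$$\mathbb E\max_X|\tilde\nu-\nu^\circ|\le2b+O\big(\sigma\sqrt{\ln n/T}\big).$$
For suitable constants, the nonnegative gap $F(s)+q(s)-\min_X(\nu^\circ+q)$ therefore has expectation at most $\delta/8$. Among $\lceil\log_2(2/p)\rceil$ independent repetitions, one has gap at most $\delta/4$, except with probability $p/2$.

We now validate the repetitions with fresh samples. Let $U$ be uniform in the unit ball. One call at $u+rU$ and $x_0+rU$ estimates $F(u)$ with bias at most $2\Delta$. Draw $t$ with probabilities $\lambda_t$, and use such a call at $u=u_t$ together with $\tilde f'_r(u_t)$. This estimates $\nu^\circ$ at all vertices at once, with bias at most $2\Delta+2b$ and variance $O(\sigma^2)$.

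By the median of means, $O(\sigma^2\delta^{-2}\ln(n/p))$ calls per repetition estimate $F(s)$ and all vertex values of $\nu^\circ$ within $\delta/8$. This holds for all repetitions at once, except with probability $p/2$.

Choose the repetition with the least estimated gap, which is at most $\delta/2$. Return its point $s$, and let $\nu$ be its estimate of $\nu^\circ$ lowered by $\delta/8$. Then (22) holds. ∎

### D.3 Proof of Theorem 3

Put
$$\delta=\varepsilon/8,\qquad r=\delta/M,\qquad L=M^2/\delta,\qquad\gamma=(\delta/M)^{2/3},\qquad\beta=L\gamma,$$
so that $\beta\gamma^2=\delta$. Let $F_i$ be the smoothed local functions, with $F_i(x_0)=0$, and let $F$ be their average.

For a nonempty compact convex set $\mathcal K\subseteq X$ with support function $h_{\mathcal K}$, the Steiner point is
$$\operatorname{st}(\mathcal K)=\mathbb E_Z\nabla h_{\mathcal K}(Z)=\mathbb E_Z[Zh_{\mathcal K}(Z)]\in\mathcal K .$$

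**Testing a level.** Fix $\lambda\in[-2M,0]$. All nodes hold a common set $\mathcal K$ and a common point $x$, and node $i$ also holds a point $x_i$. Initially $\mathcal K=X$ and $x=x_i=x_0$. Define
$$q_i(s,u)=\frac L{2\gamma}\Big(\|(1-\gamma)(x_i-x)+\gamma(s-u)\|_2^2-(1-\gamma)\|x_i-x\|_2^2\Big).$$
One step is as follows.

1. Let $c=\operatorname{st}(\mathcal K)$. Node $i$ applies Lemma 6 to $q_i(\cdot,c)$ and obtains $s_i$ and $\nu_i$.
2. Node $i$ computes the tangent $l_i$ at $c$ of the convex function $u\mapsto\min_{s\in X}\{\nu_i(s)+q_i(s,u)\}$.
3. The average $l$ of the $l_i$ is collected and broadcast along a shortest-path tree, in at most $2\operatorname{diam}$ rounds.
4. Let $\mathcal K^+=\mathcal K\cap\{l\le\lambda\}$. If it is empty, stop. Otherwise replace $\mathcal K$ by $\mathcal K^+$ and let $c^+=\operatorname{st}(\mathcal K^+)$.
5. If $\|c^+-c\|_2\le\gamma$, the step is *serious*: set $x_i\leftarrow(1-\gamma)x_i+\gamma s_i$ and $x\leftarrow(1-\gamma)x+\gamma c^+$. Otherwise the step is *null*.

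The test also stops after $\lceil\gamma^{-1}\ln(2M/\delta)\rceil$ serious steps.

**Null steps.** This is the mean-width argument of Bubeck et al. (2020). Put $W=h_{\mathcal K}(Z)-h_{\mathcal K^+}(Z)$, so that $0\le W\le2\|Z\|_2$. Let $t=2\sqrt{\ln(3\sqrt n/\gamma)}$. We use the Cauchy–Schwarz inequality and $\mathbb E_Z(Z_1-t)_+^2\le\frac12\exp(-t^2/2)$. For every unit vector $v$,
$$\langle v,c-c^+\rangle=\mathbb E_Z[\langle v,Z\rangle W]\le t\,\mathbb E_ZW+\sqrt{2n}\exp(-t^2/4)\le t\,\mathbb E_ZW+\gamma/2 .$$
So a null step decreases $\mathbb E_Zh_{\mathcal K}(Z)$ by at least $\gamma/(2t)$. This quantity never increases and lies in $[0,\sqrt{2\ln n}]$. Hence every test has $O(\ell/\gamma)$ steps, whatever the oracle answers.

**Validity of the cuts.** Assume for now that (22) holds in every local computation. Since $q_i(u,u)\le0$, we have $l_i(u)\le\nu_i(u)\le F_i(u)$ on $X$. Thus $l\le F$, and an empty set $\mathcal K^+$ certifies that $\min_XF>\lambda$.

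**Serious steps.** Let $\hat s_i$ minimize $\nu_i+q_i(\cdot,c)$ over $X$. This function is $\beta$-strongly convex in $\ell_2$, so (22) gives $\frac\beta2\|s_i-\hat s_i\|_2^2\le\delta$. The gradient of $l_i$ is $\nabla_uq_i(\hat s_i,c)$. Expanding the quadratic $q_i(s_i,\cdot)$ around $c$, we get
$$\begin{aligned}F_i(s_i)+q_i(s_i,u)&\le l_i(u)+\delta+\beta\|s_i-\hat s_i\|_2\|u-c\|_2+\tfrac\beta2\|u-c\|_2^2\\&\le l_i(u)+2\delta+\beta\|u-c\|_2^2 .\end{aligned}$$

Consider the energy
$$\mathcal E=\frac1m\sum_i\Big(F_i(x_i)+\frac L2\|x_i-x\|_2^2\Big),$$
which starts at zero. In a serious step, convexity and $l(c^+)\le\lambda$ give
$$\mathcal E^+\le(1-\gamma)\mathcal E+\frac\gamma m\sum_i\big(F_i(s_i)+q_i(s_i,c^+)\big)\le(1-\gamma)\mathcal E+\gamma(\lambda+3\delta).$$
After the prescribed number of serious steps, $\mathcal E\le\lambda+4\delta$. Each $F_i$ is $M$-Lipschitz, so
$$F(x)\le\mathcal E+\frac{M^2}{2L}\le\lambda+5\delta .$$

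**Bisection on the level.** Each test either certifies $\min_XF>\lambda$ or returns a point with $F(x)\le\lambda+5\delta$. Initially $\min_XF\ge-2M$ and $F(x_0)=0$. After $\lceil\log_2(2M/\delta)\rceil$ bisections of $[-2M,0]$, we therefore hold a point whose gap is at most $6\delta$ in $F$. Its gap in $f$ is at most $7\delta$.

The total number of steps is $O(\ell^2/\gamma)$. Choose $p$ so that all local computations succeed except with probability $\delta/(2M)$. This is possible with $\ln(1/p)=O(\ell)$. The gap never exceeds $2M$, so failure adds at most $\delta$ to its expectation, and the output is an $\varepsilon$-solution.

Each step takes at most $2\operatorname{diam}$ rounds and $O(\ell^3M^2/\varepsilon^2)$ value calls per node. This gives the stated bounds. ∎

### D.4 Proof of Theorem 4

As in Arjevani and Shamir (2015) and Scaman et al. (2018), we split the chain between the two distant sets. Nodes of the first set receive $\frac M{\sqrt K}\sum_{t\text{ odd}}\omega_t$. Nodes of the second set receive $\frac M{\sqrt K}\sum_{t\text{ even}}\omega_t$. All other nodes receive zero.

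Terms of equal parity depend on disjoint coordinates, so every local function is $M$-Lipschitz. It is also convex and differentiable. By Lemma 5(i), $\min_Xf=0$, and $f\ge M/(8K^{3/2})$ at every $(K-1)$-blind point.

Fix the random seed of a method that uses fewer than $(K-1)\rho$ rounds. Say that a query belongs to *epoch $k$* if the number of completed rounds lies in $[k\rho,(k+1)\rho)$. Only the epochs $0,\dots,K-2$ occur. In an *ideal run*, queries of epoch $k$ are answered using only the terms $\omega_t$ with $t\le k+1$.

Consider epoch $k$ of the ideal run.

- The set that owns $\omega_{k+1}$ makes queries determined by $j_1,\dots,j_{k+1}$. Its omitted terms have $t\ge k+3$. By Lemma 5(ii), it receives true answers at $(k+1)$-blind points.
- The other set is at distance $\rho$, so no answer given to the owners of $\omega_{k+1}$ during this epoch can influence it before the epoch ends. Its own answers involve only terms with $t\le k$. Its queries are therefore determined by $j_1,\dots,j_k$. Its omitted terms have $t\ge k+2$, so it receives true answers at $k$-blind points.

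In both cases the decision to make a query is determined by the same indices as the query itself. The output is determined by $j_1,\dots,j_{K-1}$, even if it is allowed to depend on the history of all nodes.

Apply Lemma 5(iii) to each query and to the output. The probability that any of them lacks the required blindness is at most
$$\frac{576(N_0+1)K^5}{n-K}\le\frac12 .$$
Outside this event, the true and ideal runs coincide and the output is $(K-1)$-blind. Averaging over the seed, some fixed choice of indices has expected gap at least $M/(16K^{3/2})>\varepsilon$. ∎
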